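# Bandits with Switching Costs: A Direct Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Le Ny and Feron proved that the discounted multi-armed bandit problem with general switching costs is NP-hard, by showing that it contains the Hamilton circuit problem. Their argument leaves the combinatorial work to the NP-completeness of that problem. We give a short proof that starts from satisfiability and needs no intermediate problem and no graph gadgets. Apart from a starting site, the projects are just the literals and the clauses of a formula. The proof applies to every fixed rational discount factor in (0,1), and uses deterministic projects with two states. A small modification makes the switching costs symmetric.**

## I. Introduction

The multi-armed bandit (MAB) problem is a basic model of sequential resource allocation. A server attends to one of $N$ projects in each period. The chosen project yields a reward and changes state, the others are frozen, and the objective is the expected discounted reward. Gittins and Jones [1] showed that an index rule is optimal. In the restless extension of Whittle [2] the idle projects also evolve, and Papadimitriou and Tsitsiklis [3] proved that extension PSPACE-hard.

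A different extension, denoted MABSC, charges the server for moving between projects. Banks and Sundaram [4] showed that index rules are then no longer optimal in general. Le Ny and Feron [5, Theorem 1] proved that MABSC is NP-hard, by a reduction from HAMILTON CIRCUIT, and the same argument is invoked in [6]. We know of no essentially different published proof for this model. Hardness results for related models appear in [7], for bandits with a travel budget, and in [8], for reward collection on a graph. The latter also starts from Hamilton paths and circuits.

The reduction in [5] is brief because the Hamilton problem is a special case of MABSC, so the difficulty lies in the result being cited. In this paper we remove that dependence, and use only the NP-completeness of satisfiability. This is the sense in which the proof is simpler: the whole argument from Cook's theorem is a single reduction, comparable in length to the last step of the earlier one.

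Two ingredients are borrowed. The first is the folklore reduction from satisfiability to hitting set, which adds a clause $\{z,\bar z\}$ for each variable $z$. The second is the familiar pattern of a walk that first chooses truth values and then checks the clauses. It is used, for example, by Ryzhikov and Wolf [9] for walks with constraints on first visits. What we add is a way to make discounted rewards enforce consistency: every literal used incurs a fee, and at most one fee per variable is refunded.

Section II defines the problem. Section III gives the proof, extends it to symmetric costs, and compares it with the route through Hamilton circuits.

## II. Formulation of the MABSC Problem

We use the model of [5], where projects are also called sites. Site $k$ is a finite Markov chain with a given initial state and a reward function $r_k$, which may take negative values. Moving from site $k$ to site $l$ costs $c_{kl}$. Neither symmetry nor the triangle inequality is assumed.

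The server starts at a given site $a_0$ and chooses a site $a_t$ in each period $t=1,2,\ldots$. It collects the reward of the current state $x_{a_t}(t)$ of that site, which then makes one transition. The other sites do not change. For a discount factor $\alpha\in(0,1)$, the total reward of a trajectory is

$$
R=\sum_{t\ge 1}\alpha^{t-1}\Big(r_{a_t}\big(x_{a_t}(t)\big)-c_{a_{t-1}a_t}\Big).
$$

As a decision problem, MABSC asks whether some policy, possibly randomized and history-dependent, achieves $\mathbb E R\ge L$ for a given threshold $L$. All data are rational and written in binary.

We call a site *one-shot* if it pays a specified amount the first time it is chosen, and $0$ afterwards. Such a site is a deterministic chain with two states.

The only outside result used is Cook's theorem [10], [11]: *it is NP-complete to decide whether a Boolean formula in conjunctive normal form is satisfiable.* We regard each clause as a set of literals.

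## III. Complexity of the MABSC Problem

### A. A Reduction from Satisfiability

*Theorem 1:* MABSC is NP-hard. This holds for every fixed rational $\alpha\in(0,1)$, even if all sites are one-shot, all costs are $0$ or $2$, and staying at a site is free.

*Proof:* Take a formula with variables $z_1,\ldots,z_n$ and clauses $C_1,\ldots,C_m$. After adding tautologies, we may assume that $C_i=\{z_i,\bar z_i\}$ for $i\le n$. The server starts at a depot that pays nothing. There is also a one-shot site for each literal and each clause. On its first visit,

- a literal charges a *fee* of $\alpha$, that is, it pays $-\alpha$;
- a clause pays a *prize* of $1$, and each of $C_1,\ldots,C_n$ also pays a *refund* of $1$.

Entering a clause from another site costs $2$, unless that site is one of its literals. All other moves are free. The threshold is

$$
L=\alpha+\alpha^3+\cdots+\alpha^{2m-1}.
$$

This instance is computable in polynomial time.

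Given a satisfying assignment, choose a true literal $\ell_j\in C_j$ for each $j$. Visit $\ell_1,C_1,\ldots,\ell_m,C_m$, and then stay at $C_m$. Every move is free. Only $\ell_1,\ldots,\ell_n$ charge fees, since they are all the true literals. Each fee is exactly cancelled by the refund one period later. The prizes remain, and they total $L$.

Conversely, consider any trajectory. Call a clause *served* if its first visit comes directly from one of its literals. Any other clause, if visited, costs $2$ to enter and pays at most $2$ in that period. Hence

$$
R\le P+(B-F),
$$

where $P$ and $B$ are the discounted sums of the prizes and refunds of the served clauses, and $F$ is the discounted sum of all fees paid.

1. Serving a clause takes two periods, one at a literal and one at the clause. So the $k$-th clause to be served is reached in period $2k$ or later. Thus $P\le L$, with equality only if every clause is served.

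2. Suppose that $C_i$, with $i\le n$, is served in period $t$ from the literal $\ell_i$. The fee of $\ell_i$ was paid by period $t-1$, so its discounted value is at least $\alpha\cdot\alpha^{t-2}=\alpha^{t-1}$, which is that of the refund. These literals $\ell_i$ are distinct. Thus $B\le F$, with equality only if no other literal is ever visited.

Therefore $R\le L$ on every trajectory. A policy with $\mathbb ER\ge L$ must then have a trajectory with $R=L$, on which both bounds are equalities. The literals visited on it are exactly $\ell_1,\ldots,\ell_n$, one for each variable, and every clause is served from one of them. Making these literals true satisfies the formula. ■

Hardness for a fixed $\alpha$ implies hardness when $\alpha$ is part of the input, so Theorem 1 contains [5, Theorem 1] under either convention.

### B. Symmetric Costs

The asymmetry of the costs above is only a convenience.

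*Corollary 2:* Theorem 1 remains true if the costs are also required to be symmetric.

*Proof:* Append $m-1$ tautologies $D_1,\ldots,D_{m-1}$, each consisting of all $2n$ literals. Build the instance and the threshold of Theorem 1 for these $2m-1$ clauses, and replace each $c_{kl}$ by $\max(c_{kl},c_{lk})$. No cost has decreased, so reaching the threshold still implies satisfiability.

Given a satisfying assignment, choose the $\ell_j$ as before, visit

$$
\ell_1,C_1,\ell_1,D_1,\;\ell_2,C_2,\ell_2,D_2,\;\ldots,\;\ell_m,C_m,
$$

and then stay. Every move is free, each fee is refunded in the next period, and prizes are collected in periods $2,4,\ldots,2(2m-1)$. The threshold is reached. ■

### C. Comparison with the Route Through Hamilton Circuits

The shortest form we know of the argument in [5] uses a path instead of a circuit. Given a graph $(V,E)$, start the server at a vertex $s$ that pays nothing, and make every other vertex a one-shot site paying $2$. Charge $1$ along edges, $2$ along non-edges, and $0$ for staying. A period nets $1$ if the server follows an edge to a new vertex, and at most $0$ otherwise. So the total $1+\alpha+\cdots+\alpha^{|V|-2}$ is attainable exactly when there is a Hamilton path from $s$.

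If the hardness of Hamilton paths is granted, this step is shorter than our proof. It also gives metric costs, a restriction that is not in the statement of [5, Theorem 1] and that our reduction does not provide. However, it only restates the Hamilton problem, whose hardness must still be proved. The table counts that work too.

**TABLE I. Routes from satisfiability to MABSC**

| Proof | Intermediate problems | Reductions |
|---|---|---|
| [5], with its source [11] | clique, node cover, directed and undirected Hamilton circuit | 5 |
| The path argument on directed graphs, with [12, Ch. 2] | directed Hamilton path | 2 |
| Theorem 1 | none | 1 |

Even the shorter of the two earlier routes builds a two-way chain of $\Theta(m)$ vertices for each variable, and attaches clause vertices to these chains with suitable orientations. One must then show that a Hamilton path cannot leave a chain through a clause vertex and resume somewhere else.

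Those chains are needed because a Hamilton path cannot reuse a vertex, whereas one literal may have to satisfy many clauses. A bandit server can return to a site, and the site remembers that its fee has been paid. One site per literal is therefore enough, and both the chains and their analysis disappear. Our instance has $2n+m+1$ sites in place of $\Theta(nm)$.

## IV. Conclusions

We have derived the NP-hardness of the bandit problem with general switching costs directly from satisfiability, for every fixed rational discount factor in $(0,1)$. The proof rests on two observations: clauses cannot be served more often than every second period, and no refund for a served clause is worth more than the fee before it. As in [5], the instances are deterministic and have many sites, so the result does not address any further difficulty caused by random transitions.
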